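# Learning classifiers that keep their width on finite metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [3], Anthony and Ratsaby bounded the error of a classifier on a finite metric space in terms of its width on a training sample. We ask how many examples are needed to find a classifier that also has a prescribed width at new points. Any number of categories is allowed, and the examples come from a known set of $n$ labelled points. The answer is governed by the induced matching number $\nu$ of an associated graph. For fixed accuracy and confidence, $O(\nu\log\nu+\nu\log\log n)$ examples suffice, whereas counting hypotheses gives $O(\nu\log n)$. Order $\nu$ examples are always necessary, and some spaces with many categories require order $\nu\log\log\log(n/\nu)$. The upper bound comes from a general theorem: if a family of subsets of an $n$-element set has at most $s^r$ *maximal* traces on any $s\ge2$ points, then it can be properly learned, to fixed accuracy and confidence, from $O(r\log r+r\log\log n)$ examples, whatever its VC-dimension. The results concern sample size, not running time.

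## 1 Introduction

### 1.1 Overview

In [2, 3], Anthony and Ratsaby assessed an arbitrary classifier by its *width*, the distance from a point to the nearest differently classified point. For a finite metric space, they proved that large width on a sample implies a small probability of misclassification, with a bound involving domination numbers. That bound does not control the width at new points. Here we require the classifier to be both correct and wide at a new point, a requirement also known as adversarial robustness [15].

Fix a width $\gamma$, and suppose that examples come from a known set of $n$ labelled points. Two labelled points *conflict* if no classifier is correct, with width at least $\gamma$, at both. Let $\nu\ge1$ be the induced matching number of the conflict graph. For a small fixed error, we prove the following.

1. For any number of categories, $O(\nu\log\nu+\nu\log\log n)$ examples suffice to compete with the best classifier (Theorem 5.2).
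2. Order $\nu$ examples are always necessary. Some spaces with many categories require order $\nu\log\log\log(n/\nu)$ (Theorems 6.1 and 6.2).

Counting hypotheses gives only $O(\nu\log n)$, and we show that uniform convergence cannot in general improve on $\log n$. Our main tool is therefore a different generalization theorem (Theorem 4.1). Classical theory [7] counts all the subsets of a sample on which a hypothesis can succeed. We count only those that are maximal under inclusion. A polynomial bound on this smaller number turns out to guarantee learning, at a cost that is doubly logarithmic in $n$.

Conflict graphs have been used before to compute optimal errors [6, 11]. For binary classes, Montasser, Hanneke and Srebro [16] characterized robust learning through a graph whose vertices are entire samples, and Hanneke and Shaeiri [12] obtained optimal bounds in terms of the VC-dimension of the class. Neither result gives the bound above in terms of $\nu$. The closest earlier technique is that of Moran, Shpilka, Wigderson and Yehudayoff [17], who obtained doubly logarithmic compression for classes of bounded VC-dimension by passing repeatedly to covers. Our families need not have bounded VC-dimension, so such two-sided covers are unavailable. We use the minimax theorem, which was applied to compression in [18].

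### 1.2 The metric space and the conflict graph

Let $(X,d)$ be a finite metric space, and let $Y$ be a set of $K\ge2$ categories. The *width* of $h:X\to Y$ at $x$ is
$$w_h(x)=\min\{d(x,x'):h(x')\neq h(x)\},$$
with $w_h(x)=\infty$ if $h$ is constant. Throughout, $\gamma>0$ is fixed in advance. We say that $h$ *fits* $(x,y)$ if $h(x)=y$ and $w_h(x)\ge\gamma$. Equivalently, $h$ equals $y$ on the ball $B(x)=\{x':d(x,x')<\gamma\}$.

Let $Z\subseteq X\times Y$ be the set of labelled points that may occur. If nothing is known about the labels, then $Z=X\times Y$. At the other extreme, $Z$ is the graph $\{(x,t(x)):x\in X\}$ of a given classifier $t$. The task is then to use unlabelled data to replace $t$ by a classifier that agrees with it, and is wide, wherever data are likely to fall.

The *conflict graph* $G$ has vertex set $Z$. Vertices $(x,y)$ and $(x',y')$ are adjacent when $y\ne y'$ and $B(x)\cap B(x')\neq\emptyset$.

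**Lemma 1.1** *A subset of $Z$ is fitted by some classifier if and only if it is independent in $G$.*

**Proof:** Each $(x,y)$ in the subset prescribes the value $y$ on $B(x)$. These prescriptions are consistent exactly when no two of the vertices are adjacent. Elsewhere the classifier may be defined arbitrarily. ∎

An *induced matching* is a set of disjoint edges, no two of which are joined by an edge. We write $\nu$ for the largest size of an induced matching in $G$. When $K=2$ and $Z=X\times Y$, this is the robust shattering dimension [15] of the class of all binary functions.

## 2 Measuring how well width generalizes

### 2.1 The probabilistic model

A sample $\xi=(z_1,\dots,z_m)$ is drawn independently from an unknown distribution $P$ on $Z$. The *$\gamma$-error* of $h$ is
$$\mathrm{er}^\gamma_P(h)=P\{z: h\text{ does not fit }z\}.$$
For two categories, this is the population version of the empirical margin error in [3]. By Lemma 1.1, minimizing it amounts to choosing an independent set of large probability.

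We treat a more general problem, of the kind studied in [5]. Let $\mathcal A$ be a non-empty family of subsets of a finite set $Z$, and put
$$\mathrm{er}_P(A)=P(Z\setminus A),\qquad \mathrm{er}^*_P=\min_{A\in\mathcal A}\mathrm{er}_P(A).$$
The learner must return a member of $\mathcal A$. Every proper learning problem with finitely many possible examples and a $\{0,1\}$-valued loss has this form: identify each hypothesis with the set of examples on which it succeeds.

### 2.2 Maximal traces

The *traces* of $\mathcal A$ on $W\subseteq Z$ are the sets $A\cap W$, for $A\in\mathcal A$. A trace is *maximal* if no other trace on $W$ contains it.

**Definition 2.1** Let $r$ be a positive integer. The family $\mathcal A$ has *upper growth exponent at most $r$* if, for every integer $s\ge2$, it has at most $s^r$ maximal traces on each set of at most $s$ points.

This is much weaker than a bound on the usual growth function. Section 5.2 contains families with $r=2$ whose VC-dimension has order $\log|Z|$.

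### 2.3 A generalization result

Our learning rule uses a few sample points to look up a short list of candidates.

**Definition 2.2** An *$(m,k,\Lambda)$-list system* for $\mathcal A$ assigns to each $R\subseteq Z$ with $|R|\le k$ a non-empty list $\mathcal L(R)\subseteq\mathcal A$ of size at most $\Lambda$, with the following property. Whenever $|T|\le m$ and $T$ lies in a member of $\mathcal A$, there is some $R\subseteq T$ with $|R|\le k$ such that $T$ lies in a member of $\mathcal L(R)$.

Given $\xi$, call $A$ a *candidate* if $A\in\mathcal L(R)$ for some set $R$ of at most $k$ sample points. Let $A_\xi$ be a candidate that omits the fewest terms of $\xi$. For each $A\in\mathcal A$, some candidate contains all the sample points in $A$. Hence $A_\xi$ minimizes the sample error over the whole of $\mathcal A$, and the list system serves only to break ties.

The next result is the standard compression argument [14].

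**Theorem 2.3** *Suppose that $m\ge k\ge1$ and that $A_\xi$ is obtained from an $(m,k,\Lambda)$-list system. Let $\delta\in(0,1)$ and*
$$u=k\ln(em/k)+\ln\Lambda+\ln(2/\delta).$$
*Then, for every $P$, with probability at least $1-\delta$,*
$$\sqrt{\mathrm{er}_P(A_\xi)}\le\sqrt{\mathrm{er}^*_P}+\sqrt{8u/m}.$$

**Proof:** Write $M(A)$ for the number of terms of $\xi$ outside $A$. A candidate is described by a set $I$ of at most $k$ indices and a position in a list. There are at most $(em/k)^k\Lambda$ descriptions.

Fix a description and condition on the terms indexed by $I$. This determines the candidate $A$, if there is one, and the other terms remain independent with law $P$. Put $p=\mathrm{er}_P(A)$. By Chernoff's lower-tail bound, except with probability $e^{-u}$,
$$(m-|I|)p\le M(A)+\sqrt{2mpu}.$$
Since $k\le u$, a union bound shows that, with probability at least $1-\delta/2$, every candidate satisfies $mp\le M(A)+\sqrt{2mpu}+u$.

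Let $A^*$ attain $\mathrm{er}^*_P$, and put $y=m\,\mathrm{er}^*_P$. By Bernstein's inequality, $M(A^*)\le y+\sqrt{2yu}+u$ with probability at least $1-\delta/2$.

Suppose that both events hold, and put $x=m\,\mathrm{er}_P(A_\xi)$. As $M(A_\xi)\le M(A^*)$, we obtain $x\le y+\sqrt{2yu}+\sqrt{2xu}+2u$. That is,
$$\left(\sqrt x-\sqrt{u/2}\right)^2\le\left(\sqrt y+\sqrt{u/2}\right)^2+2u.$$
It follows that $\sqrt x\le\sqrt y+\sqrt{8u}$. ∎

## 3 Covering the family $\mathcal A$ from above

We now construct list systems in which $k$ is doubly logarithmic in $|Z|$. We first cover $\mathcal A$ with respect to a single known measure.

### 3.1 Covers for a known measure

**Lemma 3.1** *Suppose that $\mathcal A$ has upper growth exponent at most $r$ and that $|\mathcal A|\le e^b$, where $b\ge1$. Let $\mu$ be a measure on $Z$ of total mass at most $1$, and let $0<\eta\le1$. Then there is $\mathcal C\subseteq\mathcal A$, with $|\mathcal C|\le(3b/\eta)^r$, such that each $A\in\mathcal A$ has some $A'\in\mathcal C$ with $\mu(A\setminus A')\le\eta$.*

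**Proof:** By adding mass, we may assume that $\mu$ is a probability measure. Draw $s=\lceil2b/\eta\rceil$ independent points from $\mu$, noting that $2\le s\le3b/\eta$. A fixed set of measure greater than $\eta$ is missed with probability less than $e^{-2b}$. There are at most $e^{2b}$ sets of the form $A\setminus A'$. So some set $W$ of at most $s$ points meets all of those that have measure greater than $\eta$.

Let $\mathcal C$ contain one member of $\mathcal A$ for each maximal trace on $W$. Given $A$, choose $A'\in\mathcal C$ with $A\cap W\subseteq A'$. Then $W$ misses $A\setminus A'$, so $\mu(A\setminus A')\le\eta$. ∎

### 3.2 Covers indexed by a few examples

Suppose that a random set $T$ lies in a member $A$ of the current list. There are two ways to shorten the list. If some point of $T$ is much more likely under $A$ than under a typical member, then naming that point excludes most of the list. If there is no such point, then the points of $T$ are controlled by a known measure, and we can replace the list by a cover from Lemma 3.1. We balance these alternatives so that each step reduces the logarithm of the list size by roughly the factor $r/(r+1)$.

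**Theorem 3.2** *Let $n\ge16$ be an integer with $|Z|\le n$, and let $\mathcal A$ have upper growth exponent at most $r$. Put $k=\lceil(r+1)\ln\ln n\rceil$. Then, for every $m\ge1$, there is an $(m,k,\Lambda)$-list system for $\mathcal A$ with*
$$\Lambda=(74\,rk^2m\ln n)^{r+1}.$$

**Proof:** Discarding the non-maximal members of $\mathcal A$ changes neither the maximal traces nor the sets $T$ to be covered. We may therefore assume that $|\mathcal A|\le n^r=e^b$, where $b=r\ln n$. Let $\mathcal T$ be the collection of non-empty sets of size at most $m$ that lie in a member of $\mathcal A$. We may assume that $\mathcal T\neq\emptyset$. Define
$$a=27bk^2m,\qquad u_j=b\left(\frac r{r+1}\right)^j,\qquad s_j=a^re^{u_j}.$$
Since $r(u_j-u_{j+1})=u_{j+1}$, we have
$$\left(a\,s_j/s_{j+1}\right)^r=s_{j+1}.\tag{1}$$
Also $u_k\le be^{-k/(r+1)}\le r$, so that
$$s_k\le(74bk^2m)^r.\tag{2}$$

*Lists for a random set.* Fix any distribution on $\mathcal T$, and let $T$ have that distribution. For $j=0,\dots,k$, we construct non-random lists $\mathcal L_j(R)$, for $|R|\le j$, and functions $R_j,A_j$ of $T$, such that
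$$R_j\subseteq T,\qquad |R_j|\le j,\qquad A_j\in\mathcal L_j(R_j),\qquad|\mathcal L_j(R)|\le3ks_j.\tag{3}$$
Start with $R_0=\emptyset$ and $\mathcal L_0(\emptyset)=\mathcal A$, and let $A_0$ be a member of $\mathcal A$ containing $T$.

Suppose that stage $j<k$ is complete. For $|R|\le j$, $A\in\mathcal L_j(R)$ and $z\in Z$, put
$$p_R(z\mid A)=\Pr(z\in T\mid R_j=R,\ A_j=A),\qquad q_R(z)=\sum_{A\in\mathcal L_j(R)}p_R(z\mid A).$$
Here $p_R(z\mid A)=0$ if the conditioning event has probability zero. Define
$$\mathcal K(R,z)=\{A\in\mathcal L_j(R):p_R(z\mid A)>q_R(z)/s_{j+1}\}.$$
By the definition of $q_R$, we have $|\mathcal K(R,z)|\le s_{j+1}$.

Since $|T|\le m$, the measure $q_R$ has total mass at most $3kms_j$. Apply Lemma 3.1 with
$$\mu=\frac{q_R}{3kms_j},\qquad\eta=\frac{s_{j+1}}{9k^2ms_j}.$$
By (1), the resulting cover $\mathcal C(R)$ has at most $s_{j+1}$ members. For each $A\in\mathcal A$, fix $\varphi_R(A)\in\mathcal C(R)$ with
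$$q_R\big(A\setminus\varphi_R(A)\big)\le\frac{s_{j+1}}{3k}.\tag{4}$$

There are two cases.

*Case I, in which $A_j\in\mathcal K(R_j,z)$ for some $z\in T$.* Take the first such $z$ in a fixed ordering of $Z$. Set $R_{j+1}=R_j\cup\{z\}$ and $A_{j+1}=A_j$.

*Case II, in which there is no such $z$.* Set $R_{j+1}=R_j$ and $A_{j+1}=\varphi_{R_j}(A_j)$.

For $|R|\le j+1$, define
$$\mathcal L_{j+1}(R)=\mathcal C(R)\cup\bigcup_{z\in R}\big(\mathcal K(R,z)\cup\mathcal K(R\setminus\{z\},z)\big),$$
where $\mathcal C(R)$ and $\mathcal K(R,z)$ are empty if $|R|=j+1$. This is a union of at most $2k+1\le3k$ families, each of size at most $s_{j+1}$. In both cases $A_{j+1}\in\mathcal L_{j+1}(R_{j+1})$. So (3) holds at stage $j+1$.

We next bound the probability that $T$ meets $A_j\setminus A_{j+1}$. Condition on $R_j=R$ and $A_j=A$. The event can occur only in Case II. It then requires $T$ to contain some $z\in A\setminus\varphi_R(A)$ with $p_R(z\mid A)\le q_R(z)/s_{j+1}$. By a union bound and (4), its conditional probability is at most
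$$\sum_{z\in A\setminus\varphi_R(A)}\frac{q_R(z)}{s_{j+1}}\le\frac1{3k}.$$
As $T\subseteq A_0$, summing over the $k$ steps gives
$$\Pr(T\subseteq A_k)\ge2/3.\tag{5}$$

*Lists for all sets.* Consider the following finite game. One player chooses $T\in\mathcal T$. The other chooses lists $\mathcal L(R)\subseteq\mathcal A$ of size at most $3ks_k$, for all $|R|\le k$. The second player wins if $T$ lies in a member of $\mathcal L(R)$ for some such $R\subseteq T$.

By (5), every mixed strategy of the first player has a reply that wins with probability at least $2/3$. By the minimax theorem, there is a single random choice of lists that wins against each $T$ with probability at least $2/3$.

Make $\lceil m\ln n\rceil$ independent such choices and, for each $R$, take the union of the lists. A given $T$ is left uncovered with probability at most $3^{-m\ln n}<n^{-m}$. Since $|\mathcal T|\le n^m$, some outcome covers every $T$. By (2), its lists have size at most
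$$2mb\cdot3k\,(74bk^2m)^r\le(74bk^2m)^{r+1}=\Lambda.$$
Finally, add an arbitrary member of $\mathcal A$ to any empty list. ∎

## 4 A generalization error bound involving maximal traces

Combining Theorems 2.3 and 3.2 gives the main general result.

**Theorem 4.1** *Let $n\ge16$ be an integer with $|Z|\le n$, and let $\mathcal A$ be a non-empty family of subsets of $Z$ with upper growth exponent at most $r$. Put $k=\lceil(r+1)\ln\ln n\rceil$. For each $m\ge k$ there is a deterministic rule $\xi\mapsto A_\xi\in\mathcal A$, which minimizes the sample error, with the following property. For every $P$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{er}_P(A_\xi)\le\mathrm{er}^*_P+2\sqrt{\mathrm{er}^*_P\,\Delta}+\Delta,$$
*where*
$$\Delta=\frac8m\left(k\ln\frac{8m}k+8(r+1)\ln m+\ln\frac2\delta\right).\tag{6}$$

**Proof:** Use the list system of Theorem 3.2. We have $r\le k\le m$ and $k\ge3$, so $74rk^2m\le m^8$. Therefore
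$$\ln\Lambda\le(r+1)(8\ln m+\ln\ln n)\le8(r+1)\ln m+k.$$
Since $e^2<8$, the quantity $8u/m$ in Theorem 2.3 is at most $\Delta$. Squaring the conclusion of that theorem completes the proof. ∎

For $\epsilon,\delta\le1/2$, we have $\Delta\le\epsilon$ once $m$ exceeds a constant multiple of
$$\frac1\epsilon\left(r\ln\ln n\,\ln\frac1\epsilon+r\ln\frac r\epsilon+\ln\frac1\delta\right).$$
For fixed $\epsilon$ and $\delta$, this is $O(r\log r+r\log\log n)$. The usual bound for a finite class, applied to the maximal members of $\mathcal A$, gives $O(r\log n)$.

## 5 Bounding the error in terms of induced matchings of the conflict graph

### 5.1 The bound for width

Graphs without large induced matchings have few maximal independent sets. This was proved by Balas and Yu [4] and, in the form below, by Alekseev [1]. We include the short argument.

**Lemma 5.1** *A graph has no more maximal independent sets than induced matchings, counting the empty matching. In particular, a graph with at most $s\ge2$ vertices and induced matching number at most $\nu$ has at most $s^{2\nu}$ maximal independent sets.*

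**Proof:** Let $f(G)$ count the maximal independent sets. Fix a vertex $v$, and write $N[v]$ for its closed neighbourhood.

Consider first the maximal independent sets $I$ for which $I\setminus\{v\}$ is maximal in $G-v$. The map $I\mapsto I\setminus\{v\}$ is injective on them, so there are at most $f(G-v)$. Any other $I$ contains $v$, and there is a vertex $v'\notin I$ whose only neighbour in $I$ is $v$. Then $I\setminus\{v\}$ is a maximal independent set of $G-N[v]-N[v']$. Hence
$$f(G)\le f(G-v)+\sum_{v'\sim v}f(G-N[v]-N[v']).$$
The number of induced matchings satisfies this recursion with equality. Both counts equal $1$ for the graph with no vertices, so the first assertion follows by induction. The second holds because there are at most $\left(1+\binom s2\right)^\nu\le s^{2\nu}$ sets of at most $\nu$ edges. ∎

**Theorem 5.2** *Let $X$ be a finite metric space and $Y$ a finite set of categories. Fix $\gamma>0$ and a known set $Z\subseteq X\times Y$ whose conflict graph has induced matching number $\nu\ge1$. Put*
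$$n=\max(16,|Z|),\qquad r=2\nu,\qquad k=\lceil(2\nu+1)\ln\ln n\rceil.$$
*For each $m\ge k$ there is a deterministic rule $\xi\mapsto h_\xi$ such that, for every $P$ on $Z$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{er}^\gamma_P(h_\xi)\le\mathrm{opt}+2\sqrt{\mathrm{opt}\cdot\Delta}+\Delta.$$
*Here $\Delta$ is given by (6), and $\mathrm{opt}$ is the least $\gamma$-error of any function from $X$ to $Y$.*

**Proof:** Let $\mathcal A$ be the family of maximal independent sets of $G$. Its maximal traces on $W$ are the maximal independent sets of the induced subgraph $G[W]$. By Lemma 5.1, it has upper growth exponent at most $2\nu$. By Lemma 1.1, $\mathrm{er}^*_P=\mathrm{opt}$. Apply Theorem 4.1, and let $h_\xi$ be a classifier that fits $A_\xi$. ∎

Neither the diameter nor any covering number of $X$ appears in this bound. When a given classifier is to be widened, the size of $X$ can also be replaced by a density, in the spirit of [3].

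**Corollary 5.3** *Suppose, in Theorem 5.2, that $Z$ is the graph of a classifier, and let*
$$\rho=\max_{x\in X}|\{x':d(x,x')<2\gamma\}|.$$
*Then the theorem holds with $n=\max(16,2\nu\rho^2)$.*

**Proof:** Every vertex of $G$ has degree at most $\rho-1$. Take a largest induced matching, and let $U$ consist of its vertices and their neighbours. Then $|U|\le2\nu(\rho-1)$, and every edge of $G$ meets $U$. So $G$ has at most $2\nu\rho(\rho-1)$ non-isolated vertices. The isolated vertices belong to every maximal independent set, and may be merged into one vertex before Theorem 4.1 is applied. ∎

### 5.2 Comparison with uniform bounds

Classical methods are adequate in two situations. Suppose that $W$ is shattered by the maximal independent sets of $G$. Then $W$ is independent. For each $w\in W$, a maximal independent set with trace $W\setminus\{w\}$ contains a vertex $w'$ whose only neighbour in $W$ is $w$. The edges $ww'$ for which $w'$ has a given category form an induced matching. So the VC-dimension is at most $K\nu$, which is a good bound when there are few categories.

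If $Z=X\times Y$, split the categories at random into two groups. For some split, at least a quarter of the edges $ww'$ have $w$ in the first group and $w'$ in the second. Relabelling their ends with two fixed categories gives an induced matching, so the VC-dimension is at most $4\nu$. In this case, however, $\nu$ is at least the largest number of pairwise disjoint balls $B(x)$.

With many categories and a general $Z$, the conflict graph is essentially arbitrary.

**Lemma 5.4** *Let $H=(V,E)$ be a non-empty graph without isolated vertices. There are a metric space with $|V|+|E|$ points and a classifier $t$ with the following property. For $\gamma=2$ and $Z$ the graph of $t$, the conflict graph consists of $H$ and an independent set joined completely to $V$. It has the same induced matching number as $H$.*

**Proof:** Let $X=V\cup E$. Put distance $1$ between any two distinct edges, and between an edge and each of its ends. Put distance $2$ between all other distinct points. Let $t$ give each vertex its own category, and give all edges one further category.

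The balls around two vertices meet exactly when the vertices are adjacent in $H$. The ball around an edge meets the ball around every vertex. This gives the stated conflict graph. Each of its edges has an end in $V$, so an induced matching with at least two edges cannot use a point of $E$. ∎

Now let $H$ consist of an independent set $W$ of size $D$ and a clique $\{c_U:U\subseteq W\}$, where the neighbours of $c_U$ in $W$ are the points of $U$. Every edge meets the clique, so $\nu=1$. The space of Lemma 5.4 has $n\le(D+2^D)^2$ points.

Let $P$ be uniform on $W$, and let $T$ be the set of sample points. The maximal independent set $T\cup\{c_{W\setminus T}\}$ contains the whole sample, but its error is at least $1-m/D$. Thus a guarantee that applies to *all* consistent maximal independent sets needs order $\log n$ examples. The choice among them made in Theorem 5.2 is essential.

## 6 Lower bounds

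In this section, learning rules may be randomized.

### 6.1 The induced matching number is necessary

The first bound uses the standard method of [10].

**Theorem 6.1** *Suppose that the conflict graph has induced matching number $\nu\ge2$ and that $m+1\ge\nu$. For every learning rule there is a distribution $P$ on $Z$, with $\mathrm{opt}=0$, for which the expected $\gamma$-error is at least $(\nu-1)/(2e(m+1))$.*

**Proof:** Choose one end of each edge of a largest induced matching, uniformly and independently. The chosen vertices form an independent set. Give each of the first $\nu-1$ probability $1/(m+1)$, and give the remaining probability to the last.

Each of the first $\nu-1$ is absent from the sample with probability at least $1/e$. Given such a sample, it is equally likely to be either end of its edge, and the output fits at most one end. Averaging over the choices proves the result. ∎

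### 6.2 Some dependence on the size of the space is necessary

**Theorem 6.2** *For all integers $\nu\ge1$ and $q\ge2$, there are a metric space with $n\le\nu\cdot2^{2^{4^q}}$ points and a classifier $t$, with at most $n$ categories, such that the following holds for $\gamma=2$ and $Z$ the graph of $t$. The conflict graph has induced matching number $\nu$, and every rule using $m\le\nu q/2$ examples has expected $\gamma$-error at least $1/4$ for some $P$ with $\mathrm{opt}=0$.*

On these spaces, therefore, more than $\frac\nu4\log_2\log_2\log_2(n/\nu)$ examples are needed to bring the expected $\gamma$-error below $1/4$.

Graphs of the kind we need were first obtained by Januszkiewicz and Świątkowski [13], and their relevance to multiclass learning was discovered in [8]. To control their size we give a direct construction, using Butcher's composition law for rooted trees [9], reduced modulo $2$.

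Call a tree whose vertices are coloured from $\{1,\dots,q\}$ *admissible* if each of its subtrees that uses exactly $c$ colours has at most $2^{c-1}$ vertices. Subtrees of admissible trees are admissible, and adjacent vertices have different colours.

For a rooted admissible tree $\tau$ and a word $w$ over $\{1,\dots,q\}$, consider the maps from the vertices of $\tau$ to the positions of $w$ that send each vertex to an occurrence of its colour, and each child to an earlier position than its parent. Let $\langle\tau,w\rangle\in\mathbb F_2$ be the parity of the number of such maps.

For a concatenation $vw$, the vertices mapped into $w$ form either the empty set or a subtree containing the root. Therefore
$$\langle\tau,vw\rangle=\langle\tau,v\rangle+\sum_\sigma\langle\sigma,w\rangle\prod_\beta\langle\beta,v\rangle.\tag{7}$$
Here $\sigma$ ranges over the subtrees containing the root, and $\beta$ ranges over the components of $\tau-\sigma$, each rooted at its vertex nearest to $\sigma$.

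Next, let $pp'$ be an edge of $\tau$. Deleting it leaves trees $\beta$ and $\beta'$, rooted at $p$ and $p'$. These two vertices have different colours, so one is always mapped before the other. Hence
$$\langle\tau\text{ rooted at }p,\,w\rangle+\langle\tau\text{ rooted at }p',\,w\rangle=\langle\beta,w\rangle\langle\beta',w\rangle.\tag{8}$$

Identify two words if they give the same value on every rooted admissible tree. By (7), this identification respects concatenation. The word $ii$ is identified with the empty word. So the classes form a finite group $\Gamma$.

Let $\Gamma_i$ be the subgroup represented by words without the letter $i$. Every tree containing colour $i$ vanishes on $\Gamma_i$. Conversely, if all such trees vanish on $w$, then deleting the occurrences of $i$ from $w$ changes no value, so $w$ represents an element of $\Gamma_i$.

**Lemma 6.3** *Let $i,j$ be colours, possibly equal. Then $g\in\Gamma_i\Gamma_j$ if and only if $\langle\tau,g\rangle=0$ for every admissible $\tau$ that contains colour $i$ and has root colour $j$.*

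**Proof:** We first show that if all trees with root colour $j$ vanish on $w$, then $w\in\Gamma_j$. We prove by induction on its size that each tree $\tau$ containing colour $j$ vanishes on $w$. In (8), one of $\beta,\beta'$ contains colour $j$, so the right-hand side is zero. The value of $\tau$ is thus independent of its root. Choosing a root of colour $j$ shows that it is zero.

Now let $g=vw$, with $v\in\Gamma_i$ and $w\in\Gamma_j$. If $\tau$ contains colour $i$ and has root colour $j$, every term on the right of (7) vanishes.

Conversely, suppose that the stated trees vanish on $g$. Delete all occurrences of $i$ from a word for $g$, obtaining $v\in\Gamma_i$. Then $v$ and $g$ agree on every tree with root colour $j$. Put $w=v^{-1}g$. If some tree with root colour $j$ did not vanish on $w$, then (7), applied to a smallest such tree $\tau$, would give $\langle\tau,g\rangle=\langle\tau,v\rangle+1$. This is impossible, so $w\in\Gamma_j$. ∎

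Let $H$ be the graph whose vertices are the cosets $g\Gamma_i$, each marked with its colour $i$. Two cosets are adjacent when they are disjoint.

**Lemma 6.4** *The graph $H$ has no isolated vertices, and its induced matching number is $1$.*

**Proof:** The one-vertex tree of colour $i$ shows that the generator $i$ is not in $\Gamma_i$. So $g\Gamma_i$ is adjacent to $gi\Gamma_i$.

Suppose that $C_1C_3$ and $C_2C_4$ form an induced matching, where $C_\ell$ has colour $i_\ell$. Then the other four pairs of these cosets intersect. After a left translation, we may write
$$C_2=\Gamma_{i_2},\quad C_3=\Gamma_{i_3},\quad C_1=v^{-1}\Gamma_{i_1},\quad C_4=w\Gamma_{i_4},$$
with $v\in\Gamma_{i_2}$ and $w\in\Gamma_{i_3}$. The two edges, and the non-edge $C_1C_4$, give
$$v\notin\Gamma_{i_1}\Gamma_{i_3},\qquad w\notin\Gamma_{i_2}\Gamma_{i_4},\qquad vw\in\Gamma_{i_1}\Gamma_{i_4}.\tag{9}$$

By Lemma 6.3, there is a tree $\tau_1$ containing colour $i_1$, with root colour $i_3$, such that $\langle\tau_1,v\rangle=1$. It avoids colour $i_2$, since $v\in\Gamma_{i_2}$. Similarly, choose a smallest tree $\tau_2$ containing colour $i_2$, with root colour $i_4$, such that $\langle\tau_2,w\rangle=1$. It avoids colour $i_3$.

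Form $\tau$ by making the root of $\tau_1$ a child of a vertex $p$ of $\tau_2$ that has colour $i_2$. Consider a subtree that contains the new edge and uses $c$ colours. Each of its two parts uses at most $c-1$ colours, so it has at most $2^{c-1}$ vertices. Thus $\tau$ is admissible.

Apply (7) to $\tau$. The first term vanishes, because $\tau$ contains colour $i_2$. In any non-zero term of the sum, $\sigma$ avoids colour $i_3$, so $\sigma\subseteq\tau_2$. Also every $\beta$ avoids colour $i_2$, so $p\in\sigma$. The minimality of $\tau_2$ then forces $\sigma=\tau_2$. Consequently
$$\langle\tau,vw\rangle=\langle\tau_2,w\rangle\langle\tau_1,v\rangle=1.$$
But $\tau$ contains colour $i_1$ and has root colour $i_4$. By Lemma 6.3, this contradicts (9). ∎

**Proof of Theorem 6.2:** Apply Lemma 5.4 to the disjoint union of $\nu$ copies of $H$. By Lemma 6.4, the induced matching number is $\nu$.

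An admissible tree has at most $2^{q-1}$ vertices, and there are at most $4^{j-1}$ rooted trees on $j$ vertices. So the number $L$ of rooted admissible trees satisfies
$$q\le L\le(4q)^{2^{q-1}}\le2^{2^{2q-1}}.$$
Since $|\Gamma|\le2^L$, each copy of $H$ contributes at most $(q|\Gamma|)^2\le2^{4L}\le2^{2^{4^q}}$ points.

In each copy, independently choose a uniformly random $g\in\Gamma$, and take the $q$ vertices $g\Gamma_1,\dots,g\Gamma_q$. Let $P$ be uniform on the resulting $\nu q$ vertices. They form an independent set, so $\mathrm{opt}=0$.

Generate the sample by choosing $m$ pairs, each consisting of a copy and a colour. A given pair is never chosen with probability at least $1-m/(\nu q)\ge1/2$. Condition on a sequence of choices that omits it, and let $i$ be its colour. Replacing $g$ by $gi$ in that copy preserves the distribution of $g$ and leaves the sample unchanged. It replaces $g\Gamma_i$ by an adjacent vertex. The output therefore fails to fit $g\Gamma_i$ with conditional probability at least $1/2$. Averaging over the pairs gives expected $\gamma$-error at least $1/4$. ∎

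## 7 Conclusions

We have shown that the number of examples needed for width to generalize on a finite metric space is determined by the induced matching number $\nu$ of the conflict graph. For fixed accuracy and confidence, the upper and lower bounds differ by a factor $O(\log\nu+\log\log n)$. The argument applies to any finite learning problem with a $\{0,1\}$-valued loss and polynomially many maximal traces. In such problems, a suitable choice among the hypotheses of least sample error can require exponentially fewer examples than an arbitrary choice.

Two questions remain open. We have not determined the exact dependence on $n$: for fixed $\nu$, its worst-case order lies between $\log\log\log n$ and $\log\log n$. Also, our lists are obtained from the minimax theorem, and we do not know how to compute them efficiently from the distance matrix.

## References

[1] V. E. Alekseev. An upper bound for the number of maximal independent sets in a graph. *Discrete Mathematics and Applications* 17 (2007), 355–359.

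[2] M. Anthony and J. Ratsaby. Maximal width learning of binary functions. *Theoretical Computer Science* 411 (2010), 138–147.

[3] M. Anthony and J. Ratsaby. Learning bounds via sample width for classifiers on finite metric spaces. *Theoretical Computer Science* 529 (2014), 2–10.

[4] E. Balas and C. S. Yu. On graphs with polynomially solvable maximum-weight clique problem. *Networks* 19 (1989), 247–253.

[5] S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka and A. Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence* 1 (2019), 44–48.

[6] A. N. Bhagoji, D. Cullina and P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.

[7] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM* 36 (1989), 929–965.

[8] N. Brukhim, D. Carmon, I. Dinur, S. Moran and A. Yehudayoff. A characterization of multiclass learnability. *FOCS*, 2022.

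[9] J. C. Butcher. An algebraic theory of integration methods. *Mathematics of Computation* 26 (1972), 79–106.

[10] A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation* 82 (1989), 247–261.

[11] L.-A. Gottlieb, A. Kontorovich and R. Krauthgamer. Efficient classification for metric data. *IEEE Transactions on Information Theory* 60 (2014), 5750–5759.

[12] S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

[13] T. Januszkiewicz and J. Świątkowski. Hyperbolic Coxeter groups of large dimension. *Commentarii Mathematici Helvetici* 78 (2003), 555–583.

[14] N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[15] O. Montasser, S. Hanneke and N. Srebro. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.

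[16] O. Montasser, S. Hanneke and N. Srebro. Adversarially robust learning: a generic minimax optimal learner and characterization. *NeurIPS*, 2022.

[17] S. Moran, A. Shpilka, A. Wigderson and A. Yehudayoff. Compressing and teaching for low VC-dimension. *FOCS*, 2015.

[18] S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM* 63 (2016), article 21.
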